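# Approximation Limits for Joint Beamforming and Antenna Selection: From a 0 dB Threshold to Learned Branch and Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work studies how well joint beamforming (BF) and antenna selection (AS) can be solved in polynomial time. A base station activates at most $L$ of its $N$ antennas, serves $M$ users at a common SINR target $\gamma$, and minimizes its power. Shrestha, Fu and Hong solved this problem by branch and bound (B&B), and argued that an accurate learned classifier retains optimality with $O(N)$ nodes. We establish limits on all such accelerations, for fixed $\gamma$ and worst-case channels, assuming $\mathrm P\ne\mathrm{NP}$. First, let $\gamma\ge1$ (0 dB). Even when slightly more than $M\gamma/(1+\gamma)$ antennas suffice, no polynomial-time method always finds a solution with fewer than $M$ antennas within an exponential factor of their power. The resulting overhead $1+1/\gamma$ in radio frequency (RF) chains is tight. Second, for $\gamma\ge1$ and a fixed ratio $L/M\ge1$, we determine the best approximation ratio up to a factor that is asymptotically at most $1+1/\lfloor\gamma\rfloor$. At $L=M$ it is linear in $M$. Third, for $L=M-1$ the threshold at 0 dB is exact: every $\gamma<1$ admits an $O(M^4)$-approximation. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the lower bound at $L=M$ also holds for polynomial-size models trained on the test distribution, for a suitable distribution.

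## I. Introduction

RF chains are expensive, so a transmitter often drives only some of its antennas. Choosing these antennas together with the beamformers gives the joint BF&AS problem. It is usually handled by sparsity-promoting relaxations [2], greedy elimination, or learning.

Shrestha, Fu and Hong [1] gave an exact B&B method for the unicast version with signal to interference and noise ratio (SINR) constraints. It solves at most $\binom NL+\binom{N-1}{L}$ second-order cone programs (SOCPs). They then trained a graph neural network to prune the search tree. By [1, Theorem 2], a node classifier of accuracy $\rho$ retains optimality with probability at least $\rho^N$, and the bound on the expected node count tends to $2N+1$ as $\rho\to1$.

It is natural to ask whether a guarantee of this kind can hold for all channels if some extra power or some extra RF chains are allowed. NP-hardness of the exact problem does not decide this. It leaves room for a fast method that always loses a fraction of a decibel, or that needs one more RF chain.

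**Contributions.** The target $\gamma$ is fixed throughout, and all lower bounds concern worst-case channels.

- **A Tight RF Chain Overhead.** Serving $M$ users takes more than $M\gamma/(1+\gamma)$ antennas. For $\gamma\ge1$, we show that saving even one antenna out of $M$ is NP-hard on instances that nearly meet this bound. This holds with an exponential allowance in power. The best overhead factor is therefore $1+1/\gamma$.

- **A Nearly Tight Power Ratio.** For $\gamma\ge1$ and a fixed ratio $L/M\ge1$, the best polynomial-time approximation ratio lies asymptotically between
$$\frac{L-M/(\lfloor\gamma\rfloor+1)}{L-M+1}\qquad\text{and}\qquad\frac{L}{L-M+1},$$
unless $\mathrm P=\mathrm{NP}$. At $L=M$ the lower bound extends to trained models of polynomial size, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

- **A Threshold at 0 dB.** For $L=M-1$ and $\gamma<1$, we give an $O(M^4)$-approximation that meets the target exactly. At $\gamma=1$ the same problem is NP-hard to approximate within an exponential factor.

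**Related Works.** The NP-hardness statement in [1] refers to maximum-volume subset selection [3]. Exact NP-hardness is also known for base station activation [4].

Under zero-forcing, the power is the A-optimal design criterion. For this criterion, Nikolov, Singh and Tantipongpipat [5] proved hardness within some constant and an $M$-approximation at $L=M$. They obtained the ratio $L/(L-M+1)$ when vectors may be repeated. Ipsen and Saibaba [6] exclude approximation schemes for related criteria. Bansal and Xu [7] obtain exponential gaps by amplifying the residual of a linear system, as we do, but they need partition constraints. These design results do not address a fixed SINR target, at which interference is tolerated and $L<M$ is possible.

Cheng and Basu [8] show that imitating local scores can inflate B&B trees for integer linear programs. Our bounds do not depend on the search method.

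We use several known tools: gap set cover [9], [10], a rank-preserving matrix of Gabizon and Raz [11], and determinantal rounding [5], [12]. The new steps are Lemma 4, which extracts nulling constraints from a finite SINR target, the channel built on it, and Lemma 7, which lets two users share a dimension below 0 dB.

**Notation:** $X(i,:)$ is the $i$th row of $X$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\mathbf 1$, $\otimes$ and $X^\dagger$ denote the all-ones vector, the Kronecker product and the pseudo-inverse.

## II. Background

### A. Joint BF&AS

Let $G\in\mathbb C^{M\times N}$ have the user channels $h_m^H$ as rows, scaled so that every noise variance is one. The columns of $W\in\mathbb C^{N\times M}$ are the beams, and $Y=GW$ lists the received amplitudes. We say that $Y$, or $W$, *meets the target* $\gamma$ if

$$|Y_{mm}|^2\ \ge\ \gamma\Big(1+\sum_{j\ne m}|Y_{mj}|^2\Big)\quad\text{for all }m.\tag{1}$$

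For an antenna set $\mathcal S$, let $P_\gamma(\mathcal S)$ be the least $\|W\|_F^2$ subject to (1) and $W(i,:)=0$ for $i\notin\mathcal S$. This is an SOCP [13], with value $\infty$ when infeasible. The joint BF&AS problem is

$$P^\star_\gamma(L)=\min_{|\mathcal S|\le L}P_\gamma(\mathcal S).\tag{2}$$

A $\Gamma$-approximation returns, on every feasible instance, a set with $|\mathcal S|\le L$ and $P_\gamma(\mathcal S)\le\Gamma P^\star_\gamma(L)$. Lower bounds refer to rational inputs written in binary. For algorithms we follow [1] and count an SOCP as an efficiently solvable subproblem.

### B. Two Basic Facts

Write $b=\gamma/(1+\gamma)$. The first fact is the classical load bound [14], [15]. The second is the backward elimination argument of [16], [17].

**Lemma 1.** *If $P^\star_\gamma(L)<\infty$, then $L>bM$.*

**Lemma 2.** *Let $W$ be supported on $\mathcal S$, and let $G(:,\mathcal S)$ have nullity $\nu\ge1$. One antenna can be removed without changing $GW$, while the power grows by a factor at most $1+1/\nu$. Hence, if $|\mathcal S|\ge L\ge M$, reducing $\mathcal S$ to $L$ antennas costs a factor at most $(|\mathcal S|-M+1)/(L-M+1)$.*

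Short proofs are included in Appendix A.

## III. Lower Bounds at and above 0 dB

### A. Preliminaries: Gap Set Cover

**Lemma 3 ([9]; see also [10]).** *Fix $C>1$. Given $n$ subsets of a $d$-element ground set and an integer $1\le\ell\le n$, it is NP-hard to distinguish the following cases.*

- *YES: at most $\ell$ of the sets partition the ground set.*
- *NO: every cover has more than $C\ell$ sets.*

Let $B\in\{0,1\}^{d\times n}$ be the incidence matrix. In the YES case $Bx=\mathbf 1$ has a sparse solution. In the NO case it has none, even over $\mathbb C$. We will force one beam to nearly solve a compressed form of this system.

### B. Proposed Construction

Fix an integer $r\ge1$, a rational target $\gamma\ge r$, and a rational $\xi\in(0,1/4]$. Apply Lemma 3 with $C=2r/\xi$. Let $q$ be the power of two with $\ell/\xi\le q<2\ell/\xi$, and put $R=rq$. In the NO case every cover has more than $R$ sets.

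*1) Cells:* A *cell* consists of $r+1$ users and one *private* antenna $i$. The users' rows of $G$ sum to $(r+1)e_i^T$.

**Lemma 4.** *Let $W$ meet the target $r$. For a cell with private antenna $i$, let $D^2$ be the total desired signal power of its users. Let $Z^2$ be the total power they receive from the beams of users outside the cell. Then $W(i,:)\neq0$ and*
$$Z^2\le4D\,\|W(i,:)\|.$$

If the other antennas have gain of order $T$, then $D=O(T)$ at bounded power. The cell therefore tolerates outside amplitudes of order $\sqrt T$ only. For large $T$ it imposes $r$ nearly exact linear equations on every outside beam.

*2) Compression:* The $q$ cells will carry $R$ equations. Put $\vartheta=(Rd)^R+1$ and define
$$\Psi=(\vartheta^{ij})_{1\le i\le R,\ 1\le j\le d},\qquad A=\Psi\,[-\mathbf 1,\ B],\qquad \eta=\lceil\|A\|_F\rceil^{-R}.$$

**Lemma 5.** *Let $x\in\mathbb C^n$ be supported on fewer than $R$ sets that do not form a cover. Then, for every $x_0\in\mathbb C$,*
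$$\|A(x_0;x)\|\ge\eta|x_0|.\tag{3}$$

*3) The Channel:* Let $k$ be the least integer with $q+rk>b(r+1)q$. Since $r/(r+1)\le b<1$, we have $1\le k\le q$. Let $K$ consist of $k$ columns of a $q\times q$ Hadamard matrix. For an integer $Q\ge rk+1$, define
$$F=\begin{bmatrix}I_r\\-\mathbf 1^T\end{bmatrix},\qquad
\Phi=\big[\,K\otimes I_r,\ -(K\otimes I_r)\mathbf 1,\ 0\,\big]\in\mathbb Z^{R\times Q}.$$
Note that $\mathbf 1^TF=0$ and $\Phi\mathbf 1=0$.

The array has one *probe* antenna, $n$ *set* antennas, $q$ private antennas and $Q$ *auxiliary* antennas. Split a beam accordingly as $(x_0;x;v;a)$. The users receive the following amplitudes from it:

$$\begin{aligned}
\text{users of the $q$ cells:}&\quad (I_q\otimes F)\big(T\,A(x_0;x)+\Phi a\big)+v\otimes\mathbf 1_{r+1},\\
\text{one probe user:}&\quad x_0,\\
\text{one distant user:}&\quad \mathbf 1^Ta/\tau.
\end{aligned}\tag{4}$$

The positive integers $\tau$ and $T$ are chosen below. There are $M=R+q+2$ users. By the choice of $k$ and by $1\le\ell\le\xi q$,
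$$\ell+q+rk+2\le bM+(r+3)\xi q\le(b+2\xi)M.\tag{5}$$

**Lemma 6.** *Given an integer $\Gamma\ge1$, one can compute $\tau$ and $T$ in time polynomial in $d,n,Q,\log\Gamma$ such that the following hold with $P=2\gamma\tau^2$.*

*(a) In the YES case, the target $\gamma$ can be met with at most $\ell+1+q+Q$ antennas and power at most $(1+\xi)\gamma\tau^2/Q$.*

*(b) Let $W$ meet the target $r$ with $\|W\|_F^2\le\Gamma P$. Then $W$ uses the probe antenna, all private antennas and some auxiliary antenna. If it uses fewer than $R$ set antennas, the corresponding sets form a cover.*

Lemmas 4–6 are proved in Appendix B.

### C. Fewer RF Chains than Users

**Theorem 1.** *Fix rationals $\gamma\ge1$ and $\alpha\in(b,1)$, and an integer $c\ge1$. Given $G$ and $P>0$, it is NP-hard to distinguish*
$$P^\star_\gamma(\lfloor\alpha M\rfloor)\le P\qquad\text{from}\qquad P^\star_1(M-1)>2^{N^c}P.$$

The proof is in Appendix C. The second case relaxes three requirements at once. The antenna budget rises to $M-1$, the target drops to 0 dB, and the power grows exponentially. By Lemma 1, the range of $\alpha$ cannot be extended downward.

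The channels in Theorem 1 have an exponential dynamic range. A slightly weaker statement needs only a polynomial range.

**Proposition 1.** *Fix $\gamma,\alpha,c$ as above and $\zeta\in(0,1)$. Under randomized reductions, it is NP-hard to distinguish $P^\star_\gamma(\lfloor\alpha M\rfloor)\le P$ from $P^\star_1(\lfloor(1-\zeta)M\rfloor)>N^cP$. This holds when all channel entries are ratios of $O(\log N)$-bit integers.*

### D. At Least as Many RF Chains as Users

**Theorem 2.** *The following statements hold.*

*(a) Fix rationals $\gamma\ge1$, $\alpha\ge1$ and $\epsilon\in(0,1)$. On instances with $L=\lfloor\alpha M\rfloor$, it is NP-hard to approximate (2) within*
$$(1-\epsilon)\,\frac{L-M/(\lfloor\gamma\rfloor+1)}{L-M+1}.$$

*(b) For every $\gamma>0$ and $M\le L\le N$, one SOCP and polynomially many arithmetic operations give an approximation within*
$$\frac{L+\sqrt L/2}{L-M+1}.$$

The proof is in Appendix D. For example, the main learning experiments of [1] use $L=M$ and $\gamma=10$. For these parameters and unrestricted $N$, the best worst-case ratio lies asymptotically between $10M/11$ and $M$.

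**Corollary 1.** *Fix a rational $\gamma\ge1$. On every feasible instance, one can efficiently find a solution with at most $(1+1/\gamma)L$ antennas and power at most $2M\,P^\star_\gamma(L)$. Unless $\mathrm P=\mathrm{NP}$, no smaller constant can replace $1+1/\gamma$, even if the power may be $2^{N^c}P^\star_\gamma(L)$ for a fixed $c$.*

**Remark 1.** Theorems 1 and 2(a) also hold for the robust formulation of [1], with sufficiently small positive error radii supplied by the reduction. See Appendix D.

### E. Consequences for Learned B&B

A trained model may depend on the problem size and on the channel distribution. We allow for both by treating the whole solver as a Boolean circuit.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix rationals $\gamma\ge1$, $\epsilon\in(0,1)$ and $c\ge1$. For infinitely many $s$, there is a distribution on feasible $s$-bit instances, all of one size $(N,M,L)$ with $L=M$, with the following property. Every circuit of size $s^c$ returns a solution within a factor*
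$$(1-\epsilon)\frac{\lfloor\gamma\rfloor}{\lfloor\gamma\rfloor+1}M$$
*of the optimum with probability less than $s^{-c}$.*

**Remark 2.** The corollary covers the learned B&B of [1] with a polynomial node budget, provided the classifier and the node solver run in polynomial time. The features, the architecture and the amount of training data are arbitrary. The high accuracy that [1, Theorem 2] calls for is thus an assumption on the channel distribution, and better training cannot remove it.

## IV. Approximation below 0 dB

Below 0 dB, two users can be served through a single beam direction. The next lemma uses such a direction to repair a solution. It never lowers the target, even when the system is close to infeasibility.

**Lemma 7.** *Let $\gamma<1$, let $Y$ meet the target $\gamma$, and let $j\ne m$. Suppose that $GW'-Y$ and $Gv$ both vanish outside rows $j$ and $m$, and that*
$$\|(GW'-Y)(l,:)\|\le|(Gv)_l|\quad\text{for }l\in\{j,m\}.$$
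*Then one can add multiples of $v$ to columns $j$ and $m$ of $W'$, with coefficients of modulus $2/(1-\sqrt\gamma)$, so that the result meets the target $\gamma$.*

Consider the following algorithm for $L=M-1$, where $2\le M\le N$.

1. Apply Theorem 2(b) with budget $M$, and pad the result to a set $\mathcal S_0$ of $M$ antennas.
2. Solve the SOCP for every set obtained from $\mathcal S_0$ by deleting one antenna, or by deleting two and adding one.
3. Return the best of these sets.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and let $L=M-1$. The algorithm solves $O(M^2N)$ SOCPs and is an $O(M^4)$-approximation for (2). The constant depends only on $\gamma$.*

The proofs are in Appendix E. Together with Theorem 1, this shows that the case $L=M-1$ has an efficient polynomial-factor approximation exactly when $\gamma<1$, unless $\mathrm P=\mathrm{NP}$.

## V. Conclusion and Discussion

At a fixed target of at least 0 dB, and unless $\mathrm P=\mathrm{NP}$, a fast method needs one RF chain per user to give even an exponential power guarantee on all channels. With exactly that many chains, it must lose a factor linear in the number of users. The hard channels are specially built, so the results do not conflict with the small optimality gaps that [1] reports under Rayleigh fading.

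Two questions remain open. The bounds in Theorem 2 differ by a factor that is asymptotically at most $1+1/\lfloor\gamma\rfloor$, and we do not know which is closer to the truth. Also, Theorem 3 covers only $L=M-1$. Below 0 dB we do not know whether many antennas can be saved at polynomial cost, or whether $L=M$ admits a constant ratio.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* The matrix $Y$ has rank at most $L$. Let $\Pi$ be the orthogonal projector with $Y\Pi=Y$ and $\operatorname{rank}\Pi=\operatorname{rank}Y$. By Cauchy–Schwarz, $|Y_{mm}|^2\le\|Y(m,:)\|^2\,\Pi_{mm}$. By (1), $|Y_{mm}|^2>b\|Y(m,:)\|^2$. Hence $L\ge\operatorname{Tr}\Pi>bM$. ∎

*Lemma 2.* Let $\Pi$ project onto the null space of $G(:,\mathcal S)$. Replacing $W$ by $W-\Pi W$ does not increase the power, so assume $\Pi W=0$. If $\Pi_{ii}>0$, then
$$W'=W-\Pi e_i\,W(i,:)/\Pi_{ii}$$
has a zero $i$th row and $GW'=GW$. Its power is $\|W\|_F^2+\|W(i,:)\|^2/\Pi_{ii}$. Since $\sum_i\Pi_{ii}=\nu$, the increase is at most $\|W\|_F^2/\nu$ for some $i$. For the second claim, use $\nu\ge|\mathcal S|-M$ at each step; the product of the factors telescopes. ∎

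## Appendix B: Proofs of Lemmas 4–6

### A. Proof of Lemma 4

Let $J^2$ be the sum of $|Y_{mj}|^2$ over distinct users $m,j$ of the cell. Summing (1) over the cell gives
$$D^2\ge r(J^2+Z^2+r+1).$$
For a user $j$ of the cell, $Y_{jj}=(r+1)W_{ij}-\sum_{m\ne j}Y_{mj}$, where $m$ runs over the other $r$ users. The triangle and Cauchy–Schwarz inequalities give
$$D\le(r+1)\|W(i,:)\|+\sqrt r\,J.$$
The first display implies $\sqrt r\,J\le D$, so
$$r(Z^2+r+1)\le(D-\sqrt rJ)(D+\sqrt rJ)\le2(r+1)\|W(i,:)\|\,D.$$
The left side is positive and $2(r+1)/r\le4$. Both claims follow. ∎

### B. Proof of Lemma 5

We first show, following [11], that $\Psi X$ has full column rank whenever $X\in\{0,1\}^{d\times e}$ has full column rank $e\le R$.

Put $f_l(t)=\sum_jX_{jl}t^j$. The first $e$ rows of $\Psi X$ have determinant $\det[f_l(\vartheta^i)]$. Regard this as a polynomial in $\vartheta$. Invertible column operations turn the $f_l$ into polynomials of degrees $d_1<\dots<d_e$. In the expansion of the determinant, only the identity permutation then reaches the degree $\sum_i i\,d_i$. So the polynomial is nonzero. Its coefficients are integers of modulus at most $e!\,d^e<\vartheta$, and therefore the integer $\vartheta$ is not a root.

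Now let $B'$ be a maximal independent set of the columns of $B$ on the support of $x$. Some element is uncovered, so $X=[B',\mathbf 1]$ has full column rank, which is at most $R$. The squared distance from $\Psi\mathbf 1$ to the span of $\Psi B'$ is the ratio of the Gram determinants of $\Psi X$ and $\Psi B'$. The numerator is a positive integer. The denominator is at most $\eta^{-2}$ by Hadamard's inequality. This proves (3). ∎

### C. Proof of Lemma 6

*Part (a).* Define
$$\Pi=I_q\otimes\frac{\mathbf 1\mathbf 1^T}{r+1}+\frac{KK^T}{q}\otimes\Big(I_{r+1}-\frac{\mathbf 1\mathbf 1^T}{r+1}\Big).$$
This is an orthogonal projector with constant diagonal $p=(q+rk)/((r+1)q)>b$. Put $t=1/(p-b)$.

Give the cell users the beams whose weight matrices are
$$t\,I_q\otimes\frac{\mathbf 1^T}{r+1}\qquad\text{and}\qquad \frac tq\,K^T\otimes F^\dagger$$
on the private antennas and on the first $rk$ auxiliary antennas, respectively. Since $FF^\dagger=I-\mathbf 1\mathbf 1^T/(r+1)$, the cell users receive the matrix $t\Pi$ from these beams. Each has signal power $t^2p^2$ and interference $t^2(p-p^2)$, and
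$$t^2p^2-\gamma t^2(p-p^2)=(1+\gamma)\frac{p}{p-b}>\gamma.$$
So they meet the target, provided the other two beams do not reach them.

Give the probe user the beam $\gamma\,(1;x;0;0)$, where $x$ indicates the partition. Since $A(1;x)=0$, no other user receives it. No other beam will use the probe antenna, so this user has SINR $\gamma^2\ge\gamma$.

Let $P_0$ be the power of the cell beams plus $\gamma^2(\ell+1)$, rounded up. It can be computed without knowing the partition, and it does not depend on $\tau$ or $T$. Let $\tau$ be the least positive integer with $\tau^2\ge2QP_0/\xi$.

The distant user receives interference at most $QP_0/\tau^2$. Give it a beam that is constant on the auxiliary antennas and zero elsewhere. No other user receives this beam, because $\Phi\mathbf 1=0$. Power $\gamma\tau^2/Q+\gamma P_0$ suffices for it. The total power is at most
$$\gamma\tau^2/Q+2\gamma P_0\le(1+\xi)\gamma\tau^2/Q,$$
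and at most $\ell+1+q+Q$ antennas are used.

*Part (b).* Write $G=TG_1+G_0$ according to (4), and put $\kappa=\lceil\|G_0\|_F+\|G_1\|_F\rceil$. Let $T$ be the least integer exceeding $9\kappa^2\Gamma P/\eta^2$. All these numbers have polynomial bit length.

The probe user needs the probe antenna, and the distant user needs an auxiliary antenna. By Lemma 4, all private antennas are used.

Suppose that the set antennas in use are fewer than $R$ and do not form a cover. Let $(x_0;x;v;a)$ be the probe user's beam, so that $|x_0|\ge1$. Let $y$ collect the amplitudes of this beam at all cell users. By (3) and $\|Fu\|\ge\|u\|$,
$$\|y\|\ge T\eta-\kappa\sqrt{\Gamma P}.$$
On the other hand, summing Lemma 4 over the cells and applying Cauchy–Schwarz gives
$$\|y\|^2\le4\|Y\|_F\|W\|_F\le4T\kappa\,\Gamma P.$$
Hence $T\eta\le3\kappa\sqrt{T\,\Gamma P}$, which contradicts the choice of $T$. ∎

## Appendix C: Proofs of Theorem 1 and Proposition 1

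*Theorem 1.* Take $r=1$, $Q=k+1$, and $\xi$ with $b+2\xi\le\alpha$. The number $N=1+n+q+Q$ does not depend on $\Gamma$, so we may set $\Gamma=2^{N^c}$.

In the YES case, Lemma 6(a) and (5) give $P^\star_\gamma(\lfloor\alpha M\rfloor)\le P$. In the NO case there is no cover with fewer than $R$ sets. By Lemma 6(b), meeting the target $1$ with power at most $\Gamma P$ then takes at least $1+q+1+R=M$ antennas. ∎

*Proposition 1.* Use the same parameters, add $d$ antennas with zero channels, and take $\Gamma=N^c$. Then $d,n,R,t,\tau$ and $\Gamma P$ are polynomially bounded in $N$. Only $\Psi$ and $\eta$ need to be replaced.

Let $\Psi_0\in\mathbb R^{R\times d}$ have independent standard Gaussian entries, and put $\eta_0=(10(n+1))^{-\lceil1/\zeta\rceil}$. Fix at most $(1-\zeta)R$ columns $B'$ of $B$ that do not form a cover. The component $u$ of $\mathbf 1$ orthogonal to them has norm at least one, and $\Psi_0u$ is independent of $\Psi_0B'$.

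The distance from $\Psi_0\mathbf 1$ to the span of $\Psi_0B'$ is therefore $\|u\|$ times the norm of a standard Gaussian vector of dimension at least $\zeta R$. It is below $\eta_0$ with probability at most $\eta_0^{\zeta R}$. There are at most $(n+1)^R$ choices of $B'$. By a union bound and Markov's inequality, with probability at least $0.89$ all these distances are at least $\eta_0$ and $\|\Psi_0\|_F^2\le100Rd$.

Round $\Psi_0$ to a matrix $\Psi$ on an inverse-polynomial grid, fine enough that
$$\|\Psi-\Psi_0\|\cdot\|[-\mathbf 1,B]\|\cdot\sqrt{\Gamma P}\le\eta_0/2.$$
Put $\eta=\eta_0/2$. Then $\|A(x_0;x)\|\ge\eta$ whenever $|x_0|\ge1$, $\|(x_0;x)\|^2\le\Gamma P$, and $x$ is supported on a non-cover of size at most $(1-\zeta)R$.

Lemma 6(a) holds for any $\Psi$. In the NO case, the proof of Lemma 6(b) now shows that more than $M-\zeta R\ge(1-\zeta)M$ antennas are needed. Finally, $\kappa$, $1/\eta$ and $T$ are polynomially bounded. ∎

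## Appendix D: Proofs of Theorem 2 and Its Consequences

### A. Proof of Theorem 2(a)

Take $r=\lfloor\gamma\rfloor$, $\Gamma=1$, $L=\lfloor\alpha M\rfloor$ and $Q=L-q-\ell-1$. Choose $\xi$ so that
$$b+2\xi\le1\qquad\text{and}\qquad(1-\epsilon)(1+\xi)^2<1-2\xi.$$
By (5), $Q\ge rk+1$. Since $\ell+1\le2\xi q$ and $q\le M/(r+1)\le L-M/(r+1)$,
$$Q\ge(1-2\xi)\Big(L-\frac M{r+1}\Big).$$

In the YES case, Lemma 6(a) shows that a solution within the stated factor has power below $\gamma\tau^2/(L-M+1)$. With $j$ auxiliary antennas, the distant user alone needs power at least $\gamma\tau^2/j$. So this solution uses at least $L-M+2$ auxiliary antennas. By Lemma 6(b), the returned set contains at most
$$L-(L-M+2)-q-1=R-1$$
set antennas, and they form a cover. This is easy to check, and it is impossible in the NO case. ∎

### B. Proof of Theorem 2(b)

Solve the SOCP
$$\min_{W,z}\ \sum_i\frac{\|W(i,:)\|^2}{z_i}\quad\text{subject to (1)},\quad z\in[0,1]^N,\quad\mathbf 1^Tz=L,$$
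where $z_i=0$ forces $W(i,:)=0$. Its value is at most $P^\star_\gamma(L)$. We keep the optimal $Y=GW$ fixed and round $z$ by the determinantal method of [5], [12].

Discard the antennas with $z_i=0$. Express $Y$ and the remaining columns $g_i$ of $G$ in a basis of the span of the $g_i$, which has dimension $e\le M$. Define
$$\Sigma(x)=\sum_ix_ig_ig_i^H,\qquad f(x)=\det\Sigma(x),\qquad h(x)=\operatorname{Tr}\big(Y^H\operatorname{adj}\Sigma(x)\,Y\big).$$
When $f(x)>0$, the ratio $h(x)/f(x)$ is the minimum of $\sum_i\|W(i,:)\|^2/x_i$ subject to $GW=Y$. In particular, $h(z)/f(z)\le P^\star_\gamma(L)$.

We also have $h(x)=\sum_m[\det(\Sigma(x)+y_my_m^H)-\det\Sigma(x)]$, where $y_m$ are the columns of $Y$. By Cauchy–Binet, $f$ and $h$ are multilinear with nonnegative coefficients, and $h$ is homogeneous of degree $e-1$.

Let the $x_i$ be independent Bernoulli variables with means $z_i$. Put $X=\sum_ix_i$ and $\varphi=\max\{L,X\}-M+1$. Conditioning on $e-1\le M-1$ of the variables being one raises $X$ by at most $M-1$. Applying this to each monomial of $h$, and using $\mathbb EX=L$ and $\operatorname{Var}X\le L$, we get
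$$\mathbb E[h(x)\varphi]\le h(z)\,\mathbb E\max\{L,X\}\le h(z)\,(L+\sqrt L/2).$$
Moreover, $\mathbb Ef(x)=f(z)$.

Fix the variables one at a time. Each time, one of the two values keeps $\mathbb Ef$ positive without increasing $\mathbb E[h\varphi]/\mathbb Ef$. We end with a binary $x$ such that
$$\varphi\,h(x)/f(x)\le(L+\sqrt L/2)\,P^\star_\gamma(L).$$
Lemma 2 reduces its support to at most $L$ antennas at a cost of at most $\varphi/(L-M+1)$. This gives the stated ratio.

The conditional expectations are computable by interpolation in $t>0$ from
$$\mathbb E[h(x)t^X]=h(z')\prod_i(1-z_i+z_it),\qquad z_i'=\frac{z_it}{1-z_i+z_it},$$
with the fixed variables substituted into $z$. ∎

### C. Proof of Corollary 1

If $N<M$, use all antennas. Otherwise apply Theorem 2(b) with budget $\max\{L,M\}$. The power ratio is at most $2M$, and $M<(1+1/\gamma)L$ by Lemma 1.

Conversely, let $1\le\beta<1+1/\gamma=1/b$, and choose a rational $\alpha\in(b,1/\beta)$. For $L=\lfloor\alpha M\rfloor$, a method with overhead $\beta$ uses at most $M-1$ antennas. On the YES instances of Theorem 1, Lemma 6(b) shows that it returns a cover with fewer than $R$ sets. ∎

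### D. Proof of Remark 1

Robust constraints require (1) for all channels within distance $\varepsilon$ of $h_m$. They imply the nominal constraints, so Lemma 6(b) is unaffected.

In the YES case, multiply the beams by $\sqrt{1+\xi}$. The power stays below $P$, and the choice of $\xi$ in Theorem 2(a) allows for this factor. The matrix $C_m=w_mw_m^H-\gamma\sum_{j\ne m}w_jw_j^H$ now satisfies $h_m^HC_mh_m\ge(1+\xi)\gamma$ and $\|C_m\|\le\gamma P$. An error of norm at most $\varepsilon\le1$ changes this quadratic form by at most $3\gamma PT\kappa\varepsilon$. So the radius $\varepsilon=\xi/(3PT\kappa)$ suffices. ∎

### E. Proof of Corollary 2

Suppose that the claim fails for all large $s$. Fix a problem size, and take the uniform distribution on the feasible $s$-bit instances of that size that have not yet been handled. Some circuit of size $s^c$ succeeds on at least an $s^{-c}$ fraction of them. After $O(s^{c+1})$ repetitions, every instance is handled.

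Run all these circuits on the instance from Theorem 2(a), and test whether some output gives a cover with fewer than $R$ sets. This decides the problem of Lemma 3 by circuits of polynomial size. ∎

## Appendix E: Proofs of Lemma 7 and Theorem 3

### A. Proof of Lemma 7

Put $y=Gv$ and $t=2/(1-\sqrt\gamma)$. For $l\in\{j,m\}$, add $c_lv$ to column $l$, where $|c_l|=t$ and $c_ly_l$ is a nonnegative multiple of $Y_{ll}$.

Compare row $l$ of the new received matrix with row $l$ of $Y$. The desired amplitude has grown by at least $(t-1)|y_l|$. The square root of interference plus noise has grown by at most $(t+1)|y_l|$. Since $t-1\ge\sqrt\gamma\,(t+1)$, user $l$ meets the target. All other rows equal those of $Y$. ∎

### B. Proof of Theorem 3

Scaling $G$ scales all powers by the same factor, so assume $2M\,P^\star_\gamma(M-1)=1$. By Theorem 2(b), some $W_0$ supported on $\mathcal S_0$ meets the target with $\|W_0\|_F\le1$. It suffices to show that one candidate set has power $O(M^3)$.

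Let $V=G(:,\mathcal S_0)$. If $V$ is singular, Lemma 2 gives a candidate with power at most $2$. Otherwise let $U=V^{-1}$, with columns $u_m$ of norms $\lambda_m$. Put
$$\Lambda=\operatorname{diag}(\lambda_m),\qquad\widehat U=U\Lambda^{-1},\qquad s=\frac2{\sqrt\gamma},\qquad\theta=\frac1{24sM^{3/2}}.$$
For each antenna $i\in\mathcal S_0$, let $m(i)$ index an entry of largest modulus in row $i$ of $\widehat U$.

*Step 1: A test for deleting one antenna.* Let $W$ be supported on $\mathcal S_0$ and meet the target. Suppose that
$$|\widehat U_{ij}|>\theta\,\|W(i,:)\|\quad\text{for some }i\text{ and some }j\ne m(i).\tag{6}$$
With $m=m(i)$, define
$$W'=W-\frac{u_m\,W(i,:)}{U_{im}},\qquad v=\|W(i,:)\|\Big(\frac{u_m}{U_{im}}-\frac{u_j}{U_{ij}}\Big).$$
Neither uses antenna $i$. Also, $\|W'-W\|_F\le1/\theta$ and $\|v\|\le2/\theta$.

The matrix $GW'-GW$ is supported on row $m$, whose norm equals $|(Gv)_m|$. The vector $Gv$ is supported on $\{j,m\}$. Lemma 7 therefore gives
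$$P_\gamma(\mathcal S_0\setminus\{i\})=O(\|W\|_F^2+M^3).$$
So we may assume that (6) fails for every such $W$ with $\|W\|_F^2\le s^2M$.

*Step 2: The matrix $V$ is nearly diagonal.* Since (6) fails for $W_0$, we have $|\widehat U_{ij}|\le\theta$ for $j\ne m(i)$. Each column of $\widehat U$ has unit norm, so it has an entry of modulus at least $M^{-1/2}>\theta$. Hence $i\mapsto m(i)$ is a bijection. Relabel the antennas so that $m(i)=i$.

Let $\Delta$ be the diagonal part of $\widehat U$. Then $3/4\le|\Delta_{ii}|\le1$ and $\|\widehat U-\Delta\|\le M\theta\le1/4$, so $\|\widehat U^{-1}\|\le2$.

Row $m$ of $V=\Lambda^{-1}\widehat U^{-1}$ thus has norm at most $2/\lambda_m$. Its norm is at least $\sqrt\gamma$, because $W_0$ meets the target with power at most one. Therefore $\lambda_m\le s$.

It follows that $\|U\|_F^2\le s^2M$. Also, $U$ meets the target, since $VU=I$. So (6) fails for $W=U$ as well, and
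$$\|U(i,:)\|\le\lambda_i+s\sqrt M\,\theta\,\|U(i,:)\|.$$
This gives $\|U(i,:)\|\le2\lambda_i$. Using the failure of (6) once more, we can write $\widehat U=\Delta+\Lambda E$ with $|E_{ij}|\le2\theta$. Inverting gives
$$V=(\Lambda\Delta)^{-1}+E',\qquad E'=-\Delta^{-1}E\,\widehat U^{-1},\qquad\|E'\|\le6M\theta=\frac1{4s\sqrt M}.\tag{7}$$

*Step 3: Some antenna reaches two users.* Consider an optimal solution with at most $M-1$ antennas. Its power is $1/(2M)$, so every user has a channel entry of modulus at least $\sqrt\gamma$ on one of these antennas. There are $M$ users. Hence some antenna $i^\star$ has two such entries in its column $g$ of $G$. By (7), $i^\star\notin\mathcal S_0$.

Let $j$ and $m$ index the largest and second largest entries of $g$ in modulus, so that $|g_m|\ge\sqrt\gamma$. Let $\mathcal K$ contain the other $M-2$ indices, used both for users and for antennas of $\mathcal S_0$. By (7) and $\|\Lambda\Delta\|\le s$, we have $\|V_{\mathcal K\mathcal K}^{-1}\|\le2s$.

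*Step 4: Replacing antennas $j$ and $m$ by $i^\star$.* Let $v_0$ have weight $1$ on antenna $i^\star$, weights $-V_{\mathcal K\mathcal K}^{-1}g_{\mathcal K}$ on $\mathcal K$, and zeros elsewhere. The weights on $\mathcal K$ have norm at most $2s\sqrt M\,|g_m|$.

The vector $Gv_0$ vanishes on $\mathcal K$. By (7), its entries $j$ and $m$ have modulus at least $|g_m|/2$. Thus $v=4v_0/|g_m|$ satisfies
$$|(Gv)_j|\ge2,\qquad|(Gv)_m|\ge2,\qquad\|v\|=O(\sqrt M).$$

Let $W'$ equal $V_{\mathcal K\mathcal K}^{-1}$ on the antennas and users in $\mathcal K$, and zero elsewhere. Then $\|W'\|_F^2=O(M)$. The matrix $GW'-I$ is supported on rows $j$ and $m$, each of norm at most $1+2s\|E'\|\le2$. Lemma 7 with $Y=I$ gives
$$P_\gamma\big((\mathcal S_0\setminus\{j,m\})\cup\{i^\star\}\big)=O(M).$$
This set is one of the candidates, which completes the proof. ∎

## References

[1] S. Shrestha, X. Fu, and M. Hong, "Optimal solutions for joint beamforming and antenna selection: From branch and bound to graph neural imitation learning," arXiv:2206.05576, 2022.

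[2] O. Mehanna, N. D. Sidiropoulos, and G. B. Giannakis, "Joint multicast beamforming and antenna selection," *IEEE Trans. Signal Process.*, 2013.

[3] A. Çivril and M. Magdon-Ismail, "On selecting a maximum volume sub-matrix of a matrix and related problems," *Theoret. Comput. Sci.*, 2009.

[4] W.-C. Liao, M. Hong, Y.-F. Liu, and Z.-Q. Luo, "Base station activation and linear transceiver design for optimal resource management in heterogeneous networks," *IEEE Trans. Signal Process.*, 2014.

[5] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," *Math. Oper. Res.*, 2022.

[6] I. C. F. Ipsen and A. K. Saibaba, "Many (most?) column subset selection criteria are NP hard for a few columns," arXiv:2511.02740, 2025.

[7] N. Bansal and Y. Xu, "Hardness of A/E-design under partition constraints," arXiv:2608.05468, 2026.

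[8] H. Cheng and A. Basu, "Theoretical challenges in learning for branch-and-cut," arXiv:2601.23249, 2026.

[9] M. Bellare, S. Goldwasser, C. Lund, and A. Russell, "Efficient probabilistically checkable proofs and applications to approximation," in *Proc. ACM STOC*, 1993.

[10] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 1997.

[11] A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica*, 2008.

[12] M. Dereziński, F. Liang, and M. W. Mahoney, "Bayesian experimental design using regularized determinantal point processes," in *Proc. AISTATS*, 2020.

[13] M. Bengtsson and B. Ottersten, "Optimum and suboptimum transmit beamforming," in *Handbook of Antennas in Wireless Communications*, CRC Press, 2001.

[14] P. Viswanath, V. Anantharam, and D. N. C. Tse, "Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers," *IEEE Trans. Inf. Theory*, 1999.

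[15] R. Hunger and M. Joham, "A complete description of the QoS feasibility region in the vector broadcast channel," *IEEE Trans. Signal Process.*, 2010.

[16] F. R. de Hoog and R. M. M. Mattheij, "Subset selection for matrices," *Linear Algebra Appl.*, 2007.

[17] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, 2013.
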